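# Optimal Generalization Bounds for Debiased Recommendation with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems learn from ratings that are missing not at random and subject to outcome measurement errors (OME). Li et al. (KDD 2024) correct both with the doubly robust estimator OME-DR. Apart from a bias term, their generalization bound scales as $\mathcal R(\mathcal F)/C_p$, where $\mathcal R(\mathcal F)$ is the Rademacher complexity of the model class and $C_p$ is the smallest propensity. We propose a chained estimator, OME-CDR, that keeps the same bias term and attains $\mathcal R(\mathcal F)/\sqrt{C_p}$ whenever the propensities are underestimated by at most a constant factor. The bound holds for every class, with no entropy condition and no extra logarithm. With accurate propensities and noise rates, it is minimax optimal in all parameters up to a universal constant. A new estimator is necessary: OME-DR and all its entrywise variants must pay $1/C_p$. Finally, for each individual class, loss, pair of noise rates and matrix of propensities at most $1/2$, we determine the best achievable uniform error within one logarithmic factor.

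## 1 Introduction

Users choose which items to rate, and the ratings they leave may misreport what they like. The first problem is usually treated by inverse propensity scoring [2] or doubly robust estimation [3], and the second by an unbiased surrogate loss [4]. Li et al. [1] combine these in the OME-DR estimator. They compute its bias and bound the true prediction inaccuracy of its minimizer.

Their bound multiplies the Rademacher complexity by $1/C_p$, which is costly for sparse data. For rank-$d$ models with bounded entries on $N$ users and $N$ items, $\mathcal R(\mathcal F)$ has order $\sqrt{d/N}$. Under uniform sampling, the bound becomes informative at about $\sqrt{dN}$ ratings per user. With a factor $1/\sqrt{C_p}$, about $d$ ratings would suffice.

Square-root dependence is known for weighted estimators under VC or entropy conditions [5–7]. We show that for general classes it is false for OME-DR, however its weights are clipped or normalized. We then recover it with a different estimator. Each model's loss vector is split into increments and a remainder. The increments are estimated by trimmed sums, and the remainder is left unestimated.

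The closest earlier work is by Bartl and Mendelson [8], who chain robust mean estimators and obtain a Gaussian-width bound for i.i.d. data. We borrow that mechanism. Gaussian width, however, can exceed Rademacher complexity by an unbounded factor. For a given class, a Gaussian-width bound can also exceed the optimal error in our problem by a factor of order $C_p^{-1/2}$. We therefore need decompositions that exploit the boundedness of preferences, and a converse showing that such decompositions account for all estimators.

Our contributions are the following.

- We prove a generalization bound for OME-CDR that is never worse than that of [1], up to a universal constant. It is better by a factor $\sqrt{C_p}$ when the propensities are roughly correct (Theorem 3.3).
- We prove a matching minimax lower bound, including the dependence on both noise rates (Theorem 3.5).
- We show that no entrywise estimator improves on $1/C_p$ (Theorem 3.6).
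- We characterize the optimal uniform error of every fixed class within one logarithm, by converting any accurate estimator into a chain (Theorem 3.7).

## 2 Preliminaries

### 2.1 Task Formulation

Let $\mathcal D$ be the set of user-item pairs $j=(u,i)$, and let $n=|\mathcal D|$. A model $f\in\mathcal F$ is identified with its predictions $(f_j)_{j\in\mathcal D}$. The true preferences $r_j^*\in\{0,1\}$ are fixed, and $y_j=2r_j^*-1$.

The rating $r_j$ turns a true $1$ into $0$ with probability $\rho_{01}$, and a true $0$ into $1$ with probability $\rho_{10}$. The observation indicator $o_j$ is Bernoulli with propensity $p_j>0$. All these variables are independent, and the data are $(o_j,o_jr_j)_{j\in\mathcal D}$. Put
$$\kappa=1-\rho_{01}-\rho_{10}>0,\qquad \delta=\rho_{10}-\rho_{01},\qquad \nu=\sqrt{1-\delta^2}\,/\kappa .$$
Then $\mathbb E(2r_j-1)=\delta+\kappa y_j$. Since $\kappa\le1-|\delta|$, we have $1\le\nu\le1/\kappa$.

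For a loss $\ell$, define
$$c_j(f)=\tfrac12\{\ell(f_j,1)+\ell(f_j,0)\},\qquad t_j(f)=\tfrac12\{\ell(f_j,1)-\ell(f_j,0)\}.$$
The target is the true prediction inaccuracy
$$\mathcal P^*(f)=\frac1n\sum_j\ell(f_j,r_j^*)=\frac1n\sum_jc_j(f)+\frac1n\langle t(f),y\rangle .$$

Throughout, $K$ is a universal constant that may change between occurrences, and products of vectors are coordinatewise. The $\sigma_j$ are independent uniform signs, and $\mathcal R(\mathcal F)=\frac1n\mathbb E\sup_f\sum_j\sigma_jf_j$.

### 2.2 The Existing Estimator and Its Bound

As in the analysis of [1], we treat the learned propensities $\hat p_j$, the imputed errors $\bar e_j(f)$ and the estimated rates $\hat\rho_{01},\hat\rho_{10}\ge0$ as fixed. Define $\hat\kappa>0$ and $\hat\delta$ from the estimated rates. The surrogate loss of [1, 4] can be written as
$$\tilde\ell(f_j,r_j)=c_j(f)+\tilde y_jt_j(f),\qquad \tilde y_j=(2r_j-1-\hat\delta)/\hat\kappa .$$
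With $h_j=c_j-\bar e_j$, $Z_j=o_j\tilde y_j/\hat p_j$ and $Z'_j=o_j/\hat p_j$, the OME-DR estimator is
$$\mathcal E_{\rm DR}(f)=\frac1n\Big[\sum_j\bar e_j(f)+\langle t(f),Z\rangle+\langle h(f),Z'\rangle\Big].$$
Let $\operatorname{Bias}(f)=|\mathbb E\,\mathcal E_{\rm DR}(f)-\mathcal P^*(f)|$.

**Assumption A.** The loss is $L$-Lipschitz in the prediction, $|\tilde\ell|\le C_l$, and $\hat p_j\ge C_p$. Each $\bar e_j(f)$ is a $(2L/\hat\kappa)$-Lipschitz function of $f_j$, bounded in absolute value by $C_l$.

The first sentence is the hypothesis of [1, Theorem 3.4]. The second is implicit in its proof, which gives the imputed errors the same constants as the surrogate loss. That theorem states that, with probability $1-\eta$, the minimizer $f$ of $\mathcal E_{\rm DR}$ satisfies
$$\mathcal P^*(f)\le\mathcal E_{\rm DR}(f)+\operatorname{Bias}(f)+\Big(1+\frac2{C_p}\Big)\Big[\frac{4L}{\hat\kappa}\mathcal R(\mathcal F)+\Big(C_l+\frac{4L}{\hat\kappa}\Big)\sqrt{\frac{2\log(4/\eta)}n}\Big].\tag{1}$$

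## 3 Methodology

### 3.1 Proposed OME-CDR Estimator

A *chain* for a set $T\subset\mathbb R^{\mathcal D}$ consists of finite sets $A_0,\dots,A_S\subset\mathbb R^{\mathcal D}$ and maps $d_s:T\to A_s$. We call the vectors $d_s(t)$ the *links* and $b(t)=t-\sum_sd_s(t)$ the *remainder*.

Let $\operatorname{Trim}_k(\xi)$ be the sum of the coordinates of $\xi$ after deleting the $k$ largest in absolute value. Ties are broken by index, and the sum is zero if $k\ge n$. At confidence level $\eta\in(0,1)$, set
$$k_s=\big\lceil\log(6\cdot2^s|A_s|/\eta)\big\rceil,\qquad \Psi(t;Z)=\sum_s\operatorname{Trim}_{k_s}\big(d_s(t)Z\big).$$

Take one chain for $\{t(f):f\in\mathcal F\}$ and one for $\{h(f):f\in\mathcal F\}$, each at level $\eta/2$. The OME-CDR estimator is
$$\mathcal E_{\rm CDR}(f)=\frac1n\Big[\sum_j\bar e_j(f)+\Psi(t(f);Z)+\Psi(h(f);Z')\Big].$$
The chains are fixed before the ratings are seen, and the model is trained by minimizing $\mathcal E_{\rm CDR}$. Under *midpoint imputation*, $\bar e_j=c_j$, we have $h=0$. In that case we omit the last term and run the first chain at level $\eta$.

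### 3.2 Theoretical Analyses

All proofs are in Appendix A. The first lemma gives the error of a chain, and the second supplies a good chain.

**Lemma 3.1 (Deviation along a Chain).** *Let $Z$ be any random vector with independent coordinates and $\mathbb EZ_j^2\le\alpha^2\lambda_j^2$, where $\alpha,\lambda_j>0$. With probability at least $1-\eta$, every $t\in T$ satisfies*
$$|\Psi(t;Z)-\langle t,\mathbb EZ\rangle|\le\|b(t)\,\mathbb EZ\|_1+7\alpha\sum_s\sqrt{k_s}\,\|\lambda d_s(t)\|_2 .$$

**Lemma 3.2 (Rademacher Chain).** *For every $T\subset[-B,B]^{\mathcal D}$, positive weights $\lambda$ and level $\eta$, some chain satisfies, for all $t\in T$,*
$$\|\lambda b(t)\|_1+\sum_s\sqrt{k_s}\,\|\lambda d_s(t)\|_2\le K\Big[\mathbb E\sup_{t'\in T}\langle\sigma,\lambda t'\rangle+B\|\lambda\|_2\sqrt{\log(2/\eta)}\Big].$$

To state the main bound, define
$$\mathcal R_{\hat p}(\mathcal F)=\frac1n\mathbb E\sup_f\sum_j\frac{\sigma_jf_j}{\sqrt{\hat p_j}},\qquad H=\Big(\frac1n\sum_j\frac1{\hat p_j}\Big)^{-1},\qquad W=\max_j\frac{p_j}{\hat p_j}.$$

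**Theorem 3.3 (Generalization Bound).** *Under Assumption A there are chains, chosen without knowledge of the true preferences, propensities or noise rates, with the following property. With probability at least $1-\eta$, every $f\in\mathcal F$ satisfies*
$$|\mathcal E_{\rm CDR}(f)-\mathcal P^*(f)|\le\operatorname{Bias}(f)+K\sqrt W\Big[\frac L{\hat\kappa}\mathcal R_{\hat p}(\mathcal F)+C_l\sqrt{\frac{\log(4/\eta)}{nH}}\Big].$$
*The last term is at most*
$$K\sqrt{\frac W{C_p}}\Big[\frac L{\hat\kappa}\mathcal R(\mathcal F)+C_l\sqrt{\frac{\log(4/\eta)}n}\Big].\tag{2}$$

Since $W\le1/C_p$ always holds, (2) never exceeds a constant multiple of the last term of (1). When $W=O(1)$, it gains a factor $\sqrt{C_p}$, and the estimator does not need to know $W$. The first form also lets each propensity enter individually instead of through the minimum. Trimming introduces some bias of its own, which is included in the last term.

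**Corollary 3.4 (Double Robustness and Sharp Noise Factor).** *Suppose the estimated noise rates are accurate.*

*(a) If for each $j$ either $\hat p_j=p_j$ or $\bar e_j(f)=\ell(f_j,r_j^*)$ for all $f$, then Theorem 3.3 holds with $\operatorname{Bias}(f)=0$.*

*(b) Suppose $\hat p_j=p_j\ge C_p$ and the loss is $L$-Lipschitz with values in $[0,1]$. With midpoint imputation and a suitable chain, with probability at least $1-\eta$,*
$$\sup_f|\mathcal E_{\rm CDR}(f)-\mathcal P^*(f)|\le\frac{K\nu}{\sqrt{C_p}}\Big[L\,\mathcal R(\mathcal F)+\sqrt{\frac{\log(2/\eta)}n}\Big].\tag{3}$$
*On this event, any minimizer $\hat f$ of $\mathcal E_{\rm CDR}$ has excess inaccuracy $\mathcal P^*(\hat f)-\inf_f\mathcal P^*(f)$ at most twice the right-hand side.*

### 3.3 Optimality over All Classes

In the rest of this section, the propensities and noise rates are fixed and known to the estimator. This only strengthens the lower bounds.

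Call an estimator $\mathcal E$ *$\epsilon$-accurate* if, for every $r^*\in\{0,1\}^{\mathcal D}$, it satisfies $\sup_f|\mathcal E(f)-\mathcal P^*(f)|\le\epsilon$ with probability at least $1-\eta$. Let $\epsilon_\eta^*(\mathcal F)$ be the infimum of the achievable $\epsilon$ over all estimators.

**Theorem 3.5 (Minimax Lower Bound).** *Let $\ell(z,r)=|z-r|$, $p_j\equiv C_p\le1/2$, $\eta\le1/100$ and $n^{-1/2}\le R\le1$. There is $\mathcal F\subset\{0,1\}^{\mathcal D}$ with $\mathcal R(\mathcal F)\le R$ and*
$$\epsilon_\eta^*(\mathcal F)\ge\frac1K\min\Big\{1,\ \frac\nu{\sqrt{C_p}}\Big[R+\sqrt{\frac{\log(1/\eta)}n}\Big]\Big\}.$$
*If also $\nu/\sqrt{C_p}\ge500$, then every learner with values in $\mathcal F$ has, for some $r^*$, excess inaccuracy at least this large with probability greater than $\eta$.*

Error $1$ is trivially achievable, so (3) is optimal jointly in complexity, propensity, noise rates, confidence and $n$.

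A sharper analysis of OME-DR could not have given (3). Call an estimator *entrywise* if it has the form
$$\mathcal E(f)=\psi_0(\text{data})+\frac1n\sum_j\psi_j(f_j,\mathbf O,o_jr_j),$$
where $\mathbf O=(o_j)_j$ and the functions $\psi_0,\psi_j$ are arbitrary. This covers OME-EIB, OME-IPS and OME-DR with fixed imputations. It also covers their versions with clipped or self-normalized weights, or with any weights learned from $\mathbf O$.

**Theorem 3.6 (Limit of Entrywise Estimators).** *Let $\ell(z,r)=|z-r|$ and $p_j\equiv C_p\le1/2$, and let $m\in[\sqrt n,n]$ be an integer. There is $\mathcal F\subset\{0,1\}^{\mathcal D}$ with $\mathcal R(\mathcal F)\le3m/(2n)$ for which every entrywise estimator satisfies, for some $r^*$ and with probability at least $1/6$,*
$$\sup_f|\mathcal E(f)-\mathcal P^*(f)|\ge\frac1{28}\min\Big\{1,\frac m{nC_p}\Big\}\ge\frac1{42}\min\Big\{1,\frac{\mathcal R(\mathcal F)}{C_p}\Big\}.$$

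For example, take $n\ge C_p^{-2}$ and $m=\lceil nC_p\rceil$. Entrywise estimators then err by $1/28$ with constant probability, whereas (3) is $O(\nu\sqrt{C_p\log(2/\eta)})$.

### 3.4 Optimality for Each Class

A particular class may be much easier than the worst class of equal Rademacher complexity. Put
$$\lambda_j=\nu/\sqrt{p_j},\qquad n_{\rm eff}=\sum_j\lambda_j^{-2}.$$
Thus $n_{\rm eff}$ is the expected number of ratings, discounted for noise. Define the *cost* of a chain for $T=\{t(f):f\in\mathcal F\}$ as
$$\frac1n\sup_{t\in T}\Big[\|b(t)\|_1+\sum_s\sqrt{k_s}\,\|\lambda d_s(t)\|_2\Big].$$
Let $\Gamma_\eta(\mathcal F)$ be the infimum of the cost over all chains. The remainder here carries no propensity or noise factor.

**Theorem 3.7 (Class-by-Class Optimality).** *Let the class, the bounded loss, the noise rates and the propensities $p_j\in(0,1/2]$ be arbitrary, and let $\eta\le1/100$. Then*
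$$\frac{\Gamma_\eta(\mathcal F)}{K\log(2+n_{\rm eff})}\le\epsilon^*_\eta(\mathcal F)\le10\,\Gamma_\eta(\mathcal F).$$
*For the upper bound, OME-CDR with the true propensities and noise rates, midpoint imputation and a chain of cost $\Gamma$ is $10\Gamma$-accurate.*

For example, take $\mathcal F=[0,\gamma]^{\mathcal D}$ with $\gamma\le1$, the absolute loss and $p_j\equiv C_p$. The single link $\frac12\mathbf 1$ has cost $\gamma+o(1)$ as $n\to\infty$. Both (3) and its Gaussian-width analogue give only order $\gamma\nu/\sqrt{C_p}$.

*Proof sketch.* An accurate estimator limits how many statistically close preference profiles the class can tell apart. This gives coverings of the profiles, whereas a chain requires coverings of the loss vectors. We pass from one to the other by clipping each rescaled loss increment to $[-1,1]^{\mathcal D}$ and treating the result as a profile. Because clipping is monotone, two increments whose profiles the class cannot tell apart are close wherever neither was clipped. Repeating this at geometric scales gives a chain with $O(\log(2+n_{\rm eff}))$ levels, each of cost $O(\epsilon)$.

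## 4 Related Work

### 4.1 Debiased Recommendation and Noisy Feedback

Propensity-weighted and doubly robust learning for recommendation were developed in [2, 3] and combined with loss correction [4] in [1]. Reeve and Kabán [9] give minimax rates for classification with unknown noise rates under smoothness conditions. Recent work on recommendation estimates the noise transition matrix from implicit feedback [10]. Better estimates of this kind reduce $\operatorname{Bias}(f)$, while our results concern the remaining term.

### 4.2 Uniform Estimation and Chaining

Variance-sensitive bounds for importance weighting and policy learning appear in [5–7] under dimension or entropy conditions. Aronow and Lopatto [11] study minimax unbiased estimation for finite populations with bounded outcomes. We allow bias and estimate a whole class of averages at once.

Several of our tools come from earlier work. The sub-Gaussian behavior of trimmed means is known [12], and Lemma 3.1 adapts it and the chaining mechanism of [8] to non-identically distributed terms. Lemma 3.2 follows from the Bernoulli theorem of Bednorz and Latała [13] and Talagrand's majorizing measure theorem [14]. The coordinatewise stopping rule in the proof of Theorem 3.7 follows Talagrand's method as presented in [13, Theorem 3.1]. The transfer between the two kinds of coverings is in the spirit of entropy duality [15].

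## 5 Conclusion

We improved the generalization bound for debiased recommendation with noisy feedback from $\mathcal R(\mathcal F)/C_p$ to the optimal $\mathcal R(\mathcal F)/\sqrt{C_p}$, keeping the same bias term. Entrywise estimators cannot reach this rate. A suitably chosen chain is optimal within one logarithm for every class.

The results are statistical. We give no efficient algorithm for finding chains or minimizing OME-CDR over general classes, and we report no experiments. As in [1], the nuisance estimates are treated as fixed, and inaccurate noise rates leave a bias. Closing the logarithmic gap in Theorem 3.7 remains open.

## Appendix A: Proofs

We use two results on $\beta(U)=\mathbb E\sup_{u\in U}\langle\sigma,u\rangle$ for bounded $U\subset\mathbb R^{\mathcal D}$.

**Contraction** [13, Theorem 2.2 and Remark 2.3]. Applying an $L$-Lipschitz map to each coordinate, possibly a different map for each, multiplies $\beta(U)$ by at most $L$.

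**Decomposition** ([13, Theorem 1.1] with the majorizing measure theorem [14]). There are sets $V_q$ with $|V_q|\le2^{2^q}$ for $q\ge0$, and for each $u\in U$ points $v(u)\in\mathbb R^{\mathcal D}$ and $v_q(u)\in V_q$, such that
$$\|u-v(u)\|_1+\sum_{q\ge0}2^{q/2}\|v(u)-v_q(u)\|_2\le K\beta(U).\tag{4}$$

### A.1 Proof of Lemma 3.1

Let $\xi_j$ be independent with $\sum_j\mathbb E\xi_j^2\le V^2$, and let $k\ge1$ be an integer. We claim that
$$\mathbb P\Big(\big|\operatorname{Trim}_k(\xi)-\textstyle\sum_j\mathbb E\xi_j\big|>7V\sqrt k\Big)\le3e^{-k}.\tag{5}$$
The case $V=0$ is trivial. Otherwise put $\tau=3V/\sqrt k$, and let $\bar\xi_j$ be $\xi_j$ clipped to $[-\tau,\tau]$. There are three sources of error.

*Trimming.* We have $\sum_j\mathbb P(|\xi_j|>\tau)\le k/9$. The probability that at least $k$ terms exceed $\tau$ in absolute value is therefore at most $(k/9)^k/k!\le(e/9)^k\le e^{-k}$. Outside this event, every term that survives trimming equals its clipped version. Hence $|\operatorname{Trim}_k(\xi)-\sum_j\bar\xi_j|\le k\tau=3V\sqrt k$.

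*Clipping.* Since $|\xi_j-\bar\xi_j|\le\xi_j^2/(4\tau)$, clipping changes the expected sum by at most $V\sqrt k/12$.

*Fluctuation.* By Bernstein's inequality, with probability at least $1-2e^{-k}$,
$$\Big|\sum_j(\bar\xi_j-\mathbb E\bar\xi_j)\Big|\le V\sqrt{2k}+\tfrac23\tau k=(\sqrt2+2)V\sqrt k .$$

The three bounds sum to less than $7V\sqrt k$, which proves (5).

Apply (5) to $\xi=dZ$ for each $s$ and each $d\in A_s$, with $k=k_s$ and $V=\alpha\|\lambda d\|_2$. The total failure probability is at most $\sum_s3|A_s|e^{-k_s}\le\eta$. Summing over the links of $t$ and adding $|\langle b(t),\mathbb EZ\rangle|$ gives the lemma. ∎

### A.2 Proof of Lemma 3.2

Apply (4) to $U=\lambda T$. Clip coordinate $j$ of all the points $v(u)$ and $v_q(u)$ to $[-B\lambda_j,B\lambda_j]$. This map fixes $U$ and contracts both norms, so (4) still holds.

Let $q_0\ge0$ be least with $2^{q_0}\ge\log(2/\eta)$, and choose $S\ge0$ with $2^{q_0+S}\ge n$. For $u=\lambda t$, define the links by
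$$\lambda d_0(t)=v_{q_0}(u),\qquad\lambda d_s(t)=v_{q_0+s}(u)-v_{q_0+s-1}(u)\quad(1\le s\le S).$$
There are at most $2^{2^{q_0+s+1}}$ links at level $s$, so $k_s\le K2^{q_0+s}$.

Level $0$ contributes at most $KB\|\lambda\|_2\sqrt{\log(2/\eta)}$. By the triangle inequality and (4), the other levels contribute at most $K\beta(U)$ in total. Finally,
$$\|\lambda b(t)\|_1\le\|u-v(u)\|_1+\sqrt n\,\|v(u)-v_{q_0+S}(u)\|_2\le K\beta(U).\qquad∎$$

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

Use the chains of Lemma 3.2 with $\lambda_j=\hat p_j^{-1/2}$. The condition $\mathbb EZ_j^2\le\alpha^2\lambda_j^2$ implies $|\mathbb EZ_j|\le\alpha\lambda_j$.

Consider a family of vectors whose $j$-th coordinate is an $L'$-Lipschitz function of $f_j$ bounded by $B$. By the two lemmas and contraction, with probability at least $1-\eta/2$ the uniform error of $\Psi/n$ on this family is at most
$$K\alpha\Big[L'\mathcal R_{\hat p}(\mathcal F)+B\sqrt{\log(4/\eta)/(nH)}\Big].\tag{6}$$

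For the pair $(t,Z)$, the bound $|\tilde y_j|\le2/\hat\kappa$ allows $\alpha=2\sqrt W/\hat\kappa$, and $L'=L$. The identity $\tilde\ell(f_j,1)-\tilde\ell(f_j,0)=2t_j(f)/\hat\kappa$ allows $B=\hat\kappa C_l$.

For the pair $(h,Z')$, take $\alpha=\sqrt W$ and $L'=3L/\hat\kappa$. The two values of $\tilde y_j$ have opposite signs, so $c_j(f)$ lies between the two surrogate losses. This allows $B=2C_l$.

Adding the two instances of (6) bounds $|\mathcal E_{\rm CDR}(f)-\mathbb E\,\mathcal E_{\rm DR}(f)|$ uniformly in $f$. The triangle inequality gives the first claim of the theorem. Contraction gives $\mathcal R_{\hat p}(\mathcal F)\le\mathcal R(\mathcal F)/\sqrt{C_p}$, and $H\ge C_p$, which proves (2).

For the corollary, accurate noise rates give $\mathbb E\tilde y_j=y_j$. Hence
$$\mathbb E\,\mathcal E_{\rm DR}(f)-\mathcal P^*(f)=\frac1n\sum_j\Big(1-\frac{p_j}{\hat p_j}\Big)\big(\bar e_j(f)-\ell(f_j,r_j^*)\big),$$
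which proves (a). Next, $2|\delta|\kappa\le(1+|\delta|)(1-|\delta|)$ implies
$$\mathbb E\tilde y_j^2=(1-\delta^2-2\delta\kappa y_j)/\kappa^2\le2\nu^2.\tag{7}$$
Thus (3) follows from the argument for (6), run at level $\eta$ with $\alpha=\sqrt2\,\nu$, $L'=L$ and $B=1/2$. The excess inaccuracy of a minimizer is at most twice the uniform error. ∎

### A.4 A Lemma for the Lower Bounds

Use $T$ and $\lambda$ from Section 3.4, and put
$$\|\mu\|_T=\sup_{t\in T}|\langle t,\mu\rangle|,\qquad Q(\mu)=\sum_j\frac{\mu_j^2}{\lambda_j^2},\qquad\mathcal M_m=\{\mu\in[-1,1]^{\mathcal D}:Q(\mu)\le m\}.$$
Under $\mathbb P_\mu$, first draw independent signs $y_j$ with means $\mu_j$, and then generate the data.

An observed $2r_j-1$ then has mean $\delta+\kappa\mu_j$. The $\chi^2$-divergence of the law of $(o_j,o_jr_j)$ under $\mathbb P_\mu$ from its law under $\mathbb P_0$ is therefore
$$p_j\kappa^2\mu_j^2/(1-\delta^2)=\mu_j^2/\lambda_j^2.\tag{8}$$

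**Lemma A.1.** *Let all $p_j\le1/2$, let $\eta\le1/100$, and let $\mathcal E$ be $\epsilon$-accurate with $\epsilon>0$. Put $a=22n\epsilon$ and $m_0=\frac13\log(1/\eta)$.*

*(i) There are events $G_\mu$, determined by the data, with $\mathbb P_\mu(G_\mu)\ge1-9\eta$. They satisfy $G_\mu\cap G_{\mu'}=\emptyset$ whenever $\|\mu-\mu'\|_T>a$.*

*(ii) Each $\mathcal M_m$ can be partitioned into at most $\frac54e^m$ pieces of $\|\cdot\|_T$-diameter at most $2a$.*

*(iii) Every $\mu\in\mathcal M_{m_0}$ has $\|\mu\|_T\le a$.*

*Proof.* (i) Let $y,y'$ be independent sign vectors drawn as under $\mathbb P_\mu$, and let $U$ be an independent, uniformly random subset of $\mathcal D$. Generate the observed set by keeping each $j\notin U$ with probability $2p_j$. This set has the correct law.

Replacing $y$ by $y'$ on $U$ leaves the data unchanged, and it preserves the joint law of preferences and data. So with probability at least $1-2\eta$, the same estimate is accurate for both preference vectors. In that case $\|\mathbf 1_U(y-y')\|_T\le2n\epsilon$. Since $U^c$ has the same law as $U$,
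$$\mathbb P(\|y-y'\|_T>4n\epsilon)\le4\eta.\tag{9}$$

First take $\mu=0$ and a nonzero $t\in T$. The variable $X=\langle t,y-y'\rangle$ has $\mathbb EX^2=2\|t\|_2^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|X|>\|t\|_2)\ge1/12>4\eta$. By (9), $\|t\|_2\le4n\epsilon$.

Now let $\mu$ be arbitrary. For each fixed $t\in T$, Chebyshev's inequality gives $|\langle t,y'-\mu\rangle|\le6n\epsilon$ with probability at least $1/2$. Given $y$ with $\|y-\mu\|_T>10n\epsilon$, apply this to a $t$ that witnesses the inequality. Then $\|y-y'\|_T>4n\epsilon$ with conditional probability at least $1/2$. By (9),
$$\mathbb P_\mu(\|y-\mu\|_T>10n\epsilon)\le8\eta .$$
The events
$$G_\mu=\Big\{\sup_f\Big|n\mathcal E(f)-\sum_jc_j(f)-\langle t(f),\mu\rangle\Big|\le11n\epsilon\Big\}$$
therefore satisfy (i).

(ii) By (8), independence and the Cauchy–Schwarz inequality, $\mathbb P_\mu(G_\mu)^2\le e^{Q(\mu)}\mathbb P_0(G_\mu)$. Hence $\mathbb P_0(G_\mu)\ge\frac45e^{-m}$ on $\mathcal M_m$. By disjointness, a subset of $\mathcal M_m$ with pairwise distances greater than $a$ has at most $\frac54e^m$ points. Take a maximal such subset, and assign each $\mu$ to one of its points within distance $a$.

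(iii) If $\mu\in\mathcal M_{m_0}$ had $\|\mu\|_T>a$, then $\frac45\eta^{1/3}\le\mathbb P_0(G_\mu)\le1-\mathbb P_0(G_0)\le9\eta$. This is false for $\eta\le1/100$. ∎

### A.5 Proof of Theorem 3.5

Let $m=\lfloor nR^2\rfloor$ and $B=\lfloor n/m\rfloor$, so that $m\ge nR^2/2$ and $mB\ge n/2$. Choose $m$ disjoint blocks of $B$ pairs. For $v\in\{\pm1\}^m$, let $f^v$ equal $(1+v_l)/2$ on block $l$ and $0$ outside the blocks. The class $\mathcal F=\{f^v\}$ has $\mathcal R(\mathcal F)\le m\sqrt B/(2n)\le R$.

Put
$$\lambda=\nu/\sqrt{C_p},\qquad g=\max\{m,\log(1/\eta)\},\qquad\gamma=\min\{1,\tfrac\lambda5\sqrt{g/n}\}.$$
It suffices to prove lower bounds of order $\gamma$. Let $\mu^v$ equal $\gamma v_l$ on block $l$ and $0$ outside the blocks. Then $\|\mu^v-\mu^{v'}\|_T=\gamma B\,d_H(v,v')$, where $d_H$ is the Hamming distance.

*Testing.* Let $P_\pm$ be the laws of one observation when $\mu_j=\pm\gamma$. Their average is the law at $\mu_j=0$, so (8) gives
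$$\sum(\sqrt{P_+}-\sqrt{P_-})^2\le\sum\frac{(P_+-P_-)^2}{P_++P_-}=\frac{2\gamma^2}{\lambda^2}.$$
As $\lambda^2\ge2$, their Hellinger affinity is at least $1-\gamma^2/\lambda^2\ge e^{-2\gamma^2/\lambda^2}$. The average error of any test is at least one quarter of the squared affinity [16, Chapter 2]. For testing $\mu^v$ against $\mu^{v'}$, it is therefore at least
$$\tfrac14\exp\{-0.16\,g\,d_H(v,v')/m\}.\tag{10}$$

We claim that for every data-dependent $\hat v$, some $v$ satisfies
$$\mathbb P_{\mu^v}\big(d_H(\hat v,v)\ge m/10\big)>9\eta.\tag{11}$$
If $g=m$, apply (10) to neighboring vectors and average over $v$. The expected Hamming error is at least $0.21m$, so the probability in (11) averages at least $0.11>9\eta$. If $g=\log(1/\eta)$, apply (10) to $v=\pm\mathbf 1$ and use $\frac14\eta^{0.16}>9\eta$.

*Estimation.* Given an $\epsilon$-accurate estimator, let $\hat v$ be a vector whose event $G_{\mu^{\hat v}}$ occurs, or an arbitrary vector if there is none. By Lemma A.1(i), $\gamma B\,d_H(\hat v,v)\le22n\epsilon$ with $\mathbb P_{\mu^v}$-probability at least $1-9\eta$. With (11), this gives $\epsilon\ge\gamma/440$.

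*Learning.* Let a learner return $f^{\hat v}$, and take $v$ from (11). Let $Y_l$ be the sum of $y$ over block $l$, and let $\Xi=\sum_l|Y_l-\gamma Bv_l|$. Then
$$n\{\mathcal P^*(f^{\hat v})-\mathcal P^*(f^v)\}=\sum_{l:\hat v_l\ne v_l}v_lY_l\ge\gamma B\,d_H(\hat v,v)-\Xi .$$
If $\gamma=1$, then $\Xi=0$. Otherwise, $\mathbb E\Xi\le\sqrt{mn}$, and McDiarmid's inequality gives, with probability at least $1-\eta$,
$$\Xi\le\sqrt{mn}+\sqrt{2n\log(1/\eta)}\le12.5\,\gamma n/\lambda\le\gamma n/40 .$$
By (11), the excess inaccuracy is at least $\gamma/20-\gamma/40=\gamma/40$ with probability greater than $8\eta$. This probability is an average over $y$, so the same holds for some fixed $y$. ∎

### A.6 Proof of Theorem 3.6

Let $\mathcal F$ consist of the indicators $\mathbf 1_J$ with $|J|\le m$ or $J=\mathcal D$. Then
$$n\mathcal R(\mathcal F)\le m+\mathbb E\Big(\sum_j\sigma_j\Big)_+\le m+\sqrt n/2\le3m/2 .$$

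Run the estimator under $r^*\equiv1$ and under $r^*\equiv0$, using the same observed set $\mathcal O$. Let $\epsilon$ be the larger of the two realized uniform errors. Let $\Delta(f)$ be the error $\mathcal E(f)-\mathcal P^*(f)$ in the first run minus that in the second.

Because the estimator is entrywise, there are numbers $u_j$ with
$$n\{\Delta(\mathbf 1_J)-\Delta(0)\}=\sum_{j\in J}u_j .$$
For $j\notin\mathcal O$, the function $\psi_j$ receives the same input in both runs, so $u_j=2$. Moreover, $|\sum_{j\in J}u_j|\le4n\epsilon$ whenever $\mathbf 1_J\in\mathcal F$.

Split $\mathcal O$ into $\lceil|\mathcal O|/m\rceil$ sets of size at most $m$. This gives
$$2(n-|\mathcal O|)=\sum_{j\in\mathcal D}u_j-\sum_{j\in\mathcal O}u_j\le4n\epsilon\,(2+|\mathcal O|/m).$$
By Markov's inequality, $|\mathcal O|\le\frac32nC_p\le\frac34n$ with probability at least $1/3$. On this event,
$$\epsilon\ge\frac1{16+12nC_p/m}\ge\frac1{28}\min\Big\{1,\frac m{nC_p}\Big\}.$$
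One of the two runs therefore has an error this large with probability at least $1/6$. ∎

### A.7 Proof of Theorem 3.7

For the upper bound, $\mathbb EZ_j=y_j\in\{\pm1\}$, and (7) gives $\mathbb EZ_j^2\le2\lambda_j^2$. Apply Lemma 3.1 and note that $7\sqrt2<10$.

For the lower bound, take an $\epsilon$-accurate estimator with $\epsilon>0$. Take $a$ and $m_0$ from Lemma A.1, so that $m_0\ge1.5$. Define
$$m_s=4^sm_0,\qquad\theta_{s,j}=\frac{32a}{m_s\lambda_j^2},\qquad\phi_s(v)_j=\max\{-1,\min\{1,v_j/\theta_{s,j}\}\}.$$
Clipping is nondecreasing and $1$-Lipschitz, so for all vectors $v,v'$,
$$\langle v-v',\phi_s(v)-\phi_s(v')\rangle\ge\frac{32a}{m_s}\,Q\big(\phi_s(v)-\phi_s(v')\big).\tag{12}$$

**Step 1: partitions.** We construct nested partitions $\mathcal A_s$ of $T$ and centers $\pi_st$ that are constant on each cell. We start from $\mathcal A_0=\{T\}$ and $\pi_0t=0$. For $s\ge1$, each center will belong to its cell. The construction maintains
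$$Q\big(\phi_s(t-\pi_st)\big)\le m_s\qquad\text{for all }t\in T.\tag{13}$$

For $s=0$, suppose that $Q(\phi_0(t))>m_0$. Then $\mu=\sqrt{m_0/Q(\phi_0(t))}\,\phi_0(t)$ lies in $\mathcal M_{m_0}$, and (12) with $v'=0$ gives $\langle t,\mu\rangle>32a$. This contradicts Lemma A.1(iii), so (13) holds for $s=0$. The same part of the lemma now yields
$$\sum_j|t_j|\,\mathbf 1\{|t_j|>\theta_{0,j}\}\le\langle t,\phi_0(t)\rangle\le a.\tag{14}$$

Assume (13) at level $s$. Split each cell according to which piece of $\mathcal M_{m_s}$, from Lemma A.1(ii), contains $\phi_s(t-\pi_st)$. Let $t,t'$ lie in the same new cell, and let $\mu,\mu'$ be their images under this map. By (12),
$$\frac{32a}{m_s}Q(\mu-\mu')\le\langle t-t',\mu-\mu'\rangle\le2\|\mu-\mu'\|_T\le4a .$$
Hence $Q(\mu-\mu')\le m_s/8$.

If $|\mu_j|<1$ and $|\mu_j'|<1$, then $t_j-t_j'=\theta_{s,j}(\mu_j-\mu_j')$, so $|\phi_{s+1}(t-t')_j|\le4|\mu_j-\mu'_j|$. Otherwise $\phi_{s+1}(t-t')_j^2\le1\le\mu_j^2+\mu_j'^2$. Summing over coordinates,
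$$Q\big(\phi_{s+1}(t-t')\big)\le16\cdot\frac{m_s}8+2m_s=m_{s+1}.$$
Any point of a new cell can thus serve as its center, and (13) holds at level $s+1$. The number of cells satisfies
$$\log|\mathcal A_{s+1}|\le\sum_{l\le s}\big(m_l+\log\tfrac54\big)\le2m_s .$$

**Step 2: links.** Let $S\ge1$ be least with $m_S\ge n_{\rm eff}$, and fix $t\in T$. Let $q(j)$ be the least $s<S$ with $|(\pi_{s+1}t-\pi_st)_j|>\theta_{s,j}$, or $S$ if there is none. For $0\le s<S$, define
$$d_s(t)_j=(\pi_{s+1}t-\pi_st)_j\,\mathbf 1\{s<q(j)\}.$$
This link depends only on the cell of $t$ in $\mathcal A_{s+1}$. Therefore
$$k_s\le1+\log6+s\log2+2m_s+3m_0\le9m_s .$$

Put $u_s=\phi_s(\pi_{s+1}t-\pi_st)$. The point $\pi_{s+1}t$ lies in the same level-$s$ cell as $t$, so (13) gives $Q(u_s)\le m_s$. Since $|d_s(t)_j|\le\theta_{s,j}|u_{s,j}|$,
$$\sqrt{k_s}\,\|\lambda d_s(t)\|_2\le3\sqrt{m_s}\cdot\frac{32a}{m_s}\sqrt{Q(u_s)}\le96a.\tag{15}$$

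**Step 3: remainder.** The remainder is $b_j=t_j-(\pi_{q(j)}t)_j$. Let $\tau(j)$ be the least $s\le q(j)$ with $|(t-\pi_st)_j|>\theta_{s,j}$, or $q(j)$ if there is none.

In coordinate $j$, each increment with index $l<q(j)$ has size at most $\theta_{l,j}$, and these thresholds decrease by a factor of $4$. If $\tau(j)\ge1$, starting from level $\tau(j)-1$ gives
$$|b_j|\le(1+\tfrac43)\,\theta_{\tau(j)-1,j}\le10\,\theta_{\tau(j),j}.$$
If $\tau(j)=0$, then $|b_j|\le|t_j|+\frac43\theta_{0,j}$. In both cases,
$$|b_j|\le|t_j|\,\mathbf 1\{|t_j|>\theta_{0,j}\}+10\,\theta_{\tau(j),j}.$$

If $\tau(j)=s<S$, then $|\phi_s(t-\pi_st)_j|=1$ or $|u_{s,j}|=1$. Hence $\sum_{j:\tau(j)=s}\lambda_j^{-2}\le2m_s$. The same bound holds for $s=S$ because $n_{\rm eff}\le m_S$. Thus $\sum_{j:\tau(j)=s}\theta_{s,j}\le64a$ for every $s\le S$. With (14), this gives
$$\|b(t)\|_1\le a+640a(S+1).$$

Together with (15), the chain has cost at most $737(S+1)a/n$. Since $a=22n\epsilon$ and $S+1\le K\log(2+n_{\rm eff})$, we obtain $\Gamma_\eta(\mathcal F)\le K\epsilon\log(2+n_{\rm eff})$. Taking the infimum over achievable $\epsilon$ completes the proof. ∎
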